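# ESTIMATION OF MEANS THAT IMPROVE ON THE AVERAGE OF A MORTAL POPULATION

Claude

*Autonomous unpublished manuscript*

> A sequence of $n$ means is upper-starshaped when each generation is at least as good as the average of a population in which nobody dies. We give the individuals a lifetime $T$ of known distribution and estimate the means from one observation per generation. For normal or Poisson means in $[0,1]$, uniformly consistent estimation in average squared error is possible if and only if $nP(T\ge n)=o(E\min(T,n))$, the condition for $T$ to obey a weak law of large numbers. For normal means and $P(T\ge j)\sim cj^{-\alpha}$, $\alpha\neq1$, we find the exact orders of the minimax risk, of the maximum risk of least squares, and of the risk of least squares at a constant sequence. When $\alpha>1$, least squares attains the minimax order if and only if $\alpha\ge 3/2$. For $1<\alpha<3/2$, pooling about $\log n$ generations beforehand restores that order.

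## 1. Introduction

Let $\mu=(\mu_1,\dots,\mu_n)$ be the means of $n$ successive cohorts of equal size, and let $T$ be a lifetime with values in $\{1,2,\dots,\infty\}$. Put $S(j)=P(T\ge j)$ and $W(m)=\sum_{j=1}^mS(j)$. If the fraction $S(j)$ of a cohort is present in the $j$th generation of its life, the population mean in generation $m$ is

$$\bar\mu_m=W(m)^{-1}\sum_{j=1}^mS(j)\mu_{m+1-j}.$$

We say that $\mu$ *improves on the average* if it belongs to the cone

$$\mathcal C=\{\mu:\ \mu_{m+1}\ge\bar\mu_m,\ m=1,\dots,n-1\}.$$

Shaked (1979) motivated upper-starshaped vectors by such a population, with $T\equiv\infty$ and the additional condition $\mu_1\ge0$. He derived explicit estimates of Poisson and normal means, and Dykstra and Robertson (1982) gave the likelihood ratio tests. At the other extreme, $T\equiv1$ gives the isotonic cone.

The two restrictions behave very differently for large $n$. With standard normal errors and a constant $\mu$, isotonic regression has total risk $\sum_{k\le n}1/k$ (see Amelunxen et al. (2014)). For $T\equiv\infty$ the constraints are orthogonal and the risk is $(n+1)/2$, so the restriction removes only half of the noise. This suggests a question. *How fast must the individuals die for improvement on the average to make the means estimable, and how well can they then be estimated?*

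Let $g_i=\mu_i+\varepsilon_i$, $i=1,\dots,n$, be independent observations with means $\mu_i$. They are normal with variance one, except that Section 2 also allows Poisson observations. The least squares estimator is $\mu^*=\Pi g$, where $\Pi$ is the Euclidean projection on $\mathcal C$. With $\Theta=\mathcal C\cap[0,1]^n$, define

$$R_n^*=\sup_{\mu\in\Theta}E\|\mu^*-\mu\|^2,\qquad R_n=\inf_{\hat\mu}\sup_{\mu\in\Theta}E\|\hat\mu-\mu\|^2,$$

and let $\delta_n$ be the risk of $\mu^*$ at $\mu=(1,\dots,1)$.

In Section 2 we show, for arbitrary $T$, that each of these risks is $o(n)$ if and only if $nS(n)/W(n)\to0$. Sections 3 and 4 give matching upper and lower bounds. The resulting orders are collected in Table 1.1.

**Table 1.1.** *Orders of the risks for normal observations when $S(j)\sim cj^{-1-\beta}$, $c>0$. The first row also holds whenever $ET^2<\infty$.*

| | $\delta_n$ | $R_n^*$ | $R_n$ |
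|---|---|---|---|
| $\beta\ge1$ | $\log n$ | $n^{1/3}$ | $n^{1/3}$ |
| $1/2<\beta<1$ | $\log n$ | $n^{1/(2\beta+1)}$ | $n^{1/(2\beta+1)}$ |
| $\beta=1/2$ | $(\log n)^3$ | $n^{1/2}\log n$ | $n^{1/2}\log n$ |
| $0<\beta<1/2$ | $n^{1-2\beta}\log n$ | $n^{1-\beta}(\log n)^{1/2}$ | $n^{1-\beta}(\log n)^{\beta}$ |
| $-1\le\beta<0$ | $n$ | $n$ | $n$ |

For $T\equiv1$ the first row is known; see Zhang (2002) and Bellec (2018). The closest extension known to us is that of Chatterjee, Guntuboyina and Sen (2015), who bound the risk for cones defined by a linear filter of fixed length. Here a constraint may involve the whole past, and the other rows of the table come from this long memory. That least squares over a convex set can miss the minimax order is known from other examples (Chatterjee (2014), Kur et al. (2024)). Section 5 discusses the threshold $\beta=1/2$, and Section 6 gives an example.

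## 2. The consistency problem

Define the matrix $B$, with transpose $B'$, by

$$(Bv)_m=\sum_{j=1}^{m-1}S(j)(v_m-v_{m-j}),\qquad (B'h)_i=W(i-1)h_i-\sum_{j=1}^{n-i}S(j)h_{i+j}.$$

Then $\mathcal C=\{v:Bv\ge0\}$. The sums $\sum_m(v_m-v_{m-j})$ telescope, so

$$\Big|\sum_m(Bv)_m\Big|\le A(n)\equiv\sum_{j\le n}jS(j),\qquad v\in[0,1]^n.\tag{2.1}$$

The following proposition reduces risk bounds to the choice of suitable random vectors. It is a form of the usual duality between a cone and its polar (compare Amelunxen et al. (2014) and Bellec (2018)).

**PROPOSITION 2.1.** *Let $\mu\in\mathcal C$, $y\in\mathbb R^n$ and $\Delta=\Pi y-\mu$. For every vector $h\ge0$,*

$$\langle y-\mu,\Delta\rangle\le\|y-\mu+B'h\|\,\|\Delta\|+\langle h,B\mu\rangle,\tag{2.2}$$

$$\|\Delta\|^2\le\|y-\mu+B'h\|^2+2\langle h,B\mu\rangle.\tag{2.3}$$

*If the true mean is $(1,\dots,1)$, every square integrable random vector $v\in\mathcal C$ satisfies*

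$$E\langle\varepsilon,v\rangle\le(\delta_n\,E\|v\|^2)^{1/2}.\tag{2.4}$$

**PROOF.** Since $B\Pi y\ge0$, we have $\langle B'h,\Delta\rangle\ge-\langle h,B\mu\rangle$, which gives (2.2). Together with the projection inequality $\|\Delta\|^2\le\langle y-\mu,\Delta\rangle$, this gives (2.3). The cone is invariant under the addition of constants, so $\delta_n=E\|\Pi\varepsilon\|^2$. Now (2.4) follows from $\langle\varepsilon,v\rangle\le\langle\Pi\varepsilon,v\rangle$. □

When $ET<\infty$, put $\tau(i)=\sum_{j\ge i}S(j)$ and, for sequences on $\mathbb Z$, put $(Dx)_i=\sum_{j\ge1}S(j)(x_i-x_{i+j})$. If $h_i=0$ for $i>n$, then

$$(B'h)_i=(Dh)_i-\tau(i)h_i,\qquad 1\le i\le n.\tag{2.5}$$

For $\lambda\ge0$ define $u^\lambda_k$ by

$$\sum_{k\ge0}u_k^\lambda z^k=\Big[\lambda+\sum_jS(j)(1-z^j)\Big]^{-1},\qquad |z|<1,$$

and write $u=u^0$. Then $(ET)u$ is the renewal sequence of the distribution $S(j)/ET$. Expansion in a geometric series shows that $0\le u_k^\lambda\le u_k\le1$. For $\lambda>0$ we have $\sum_ku_k^\lambda=1/\lambda$, and for any random sequence $e$ with bounded second moments,

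$$X_i=\sum_{k\ge0}u^\lambda_ke_{i+k}\quad\text{satisfies}\quad\lambda X+DX=e.\tag{2.6}$$

**THEOREM 2.1.** *For normal or Poisson observations and any lifetime distribution, each of the statements $R_n^*=o(n)$, $R_n=o(n)$ and $\delta_n=o(n)$ is equivalent to*

$$nS(n)/W(n)\to0.\tag{2.7}$$

For finite $T$, (2.7) is the classical necessary and sufficient condition for sums of independent copies of $T$, divided by suitable constants, to converge to one in probability (Feller (1971), Section VII.7). It holds whenever $ET<\infty$.

**PROOF.** Assume (2.7). Since $R_n$ and $\delta_n$ are at most $R_n^*$, it suffices to bound $R_n^*$. Fix $M>0$, and let $y_i$ be $\varepsilon_iI(|\varepsilon_i|\le M/2)$ minus its mean. Then $|y_i|\le M$ and $Ey_i^2\le1$. Since $E\varepsilon_i^4\le4$, we also have $E(\varepsilon_i-y_i)^2\le16/M^2$. The estimates below are uniform in $\mu\in\Theta$.

Suppose first that $ET=\infty$. By (2.7), $A(n)=o(nW(n))$. Also, for $0<t<1$,

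$$W(n)-W(\lfloor tn\rfloor)\le nS(\lfloor tn\rfloor)=o(W(n)).$$

Take $h_i=(M-y_i)/W(n)$. Then

$$(y+B'h)_i=\Big(1-\frac{W(i-1)}{W(n)}\Big)y_i+M\,\frac{W(i-1)-W(n-i)}{W(n)}+\sum_{j\le n-i}\frac{S(j)y_{i+j}}{W(n)}.$$

The first two terms are bounded, and tend to zero uniformly when $i/n$ stays away from 0 and 1. The third has variance at most $1/W(n)$. Thus $E\|y+B'h\|^2=o(n)$. By (2.1), $\langle h,B\mu\rangle\le2MA(n)/W(n)=o(n)$. Hence (2.3) gives $\limsup R_n^*/n\le32/M^2$, and $M$ is arbitrary.

Suppose next that $ET<\infty$, so that $A(n)=o(n)$. Extend $y$ by zero, fix $\lambda>0$, and define $X$ by (2.6) with $e=y$. Take $h_i=M/\lambda-X_i\in[0,2M/\lambda]$ for $1\le i\le n$. Then $\langle h,B\mu\rangle=o(n)$ and

$$(y+B'h)_i=\lambda X_i+\tau(i)X_i+(M/\lambda)\,[W(i-1)-W(n-i)].$$

Here $E(\lambda X_i)^2\le\lambda^2\sum_k(u_k^\lambda)^2\le\lambda$, and the squares of the other terms sum to $o(n)$. Therefore $\limsup R_n^*/n\le32/M^2+2\lambda$, which is arbitrarily small.

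Conversely, suppose that $nS(n)\ge cW(n)$ for infinitely many $n\ge2$, where $0<c\le1$. For such an $n$, consider the vectors with $v_i=0$ for $i\le n/2$ and $v_i\in\{1/2,\ 1/2+c/6\}$ for $i>n/2$. They belong to $\Theta$, because for $m>n/2$,

$$(Bv)_m\ge\tfrac12\lfloor n/2\rfloor S(n)-(c/6)W(n)\ge0.$$

The uniform prior on these vectors gives at least $n/2$ independent copies of a fixed two-point problem. Hence $R_n\ge c'n$, where $c'>0$ depends only on $c$. Finally, in (2.4) let $v_i$, $i>n/2$, take its larger value exactly when $\varepsilon_i>0$. Then $E\langle\varepsilon,v\rangle\ge(cn/12)E\varepsilon_1^+$ and $\|v\|^2\le n$, so $\delta_n\ge c''n$. □

If $S(j)\sim cj^{-1-\beta}$ with $-1\le\beta<0$, the last paragraph applies to all large $n$. Since $R_n^*\le E\|\varepsilon\|^2=n$ for normal observations, this proves the last row of Table 1.1.

## 3. Least squares estimation of normal means

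In Sections 3 and 4 and in the Appendix, the observations are normal and we assume that

$$S(j)\sim cj^{-1-\beta}\ \text{ with }0<\beta\le1,\qquad\text{or}\qquad ET^2<\infty.\tag{3.1}$$

In the second case we set $\beta=1$. The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the distribution of $T$, and $n$ is large. We extend $\varepsilon$ to an independent standard normal sequence on $\mathbb Z$.

Put $\rho(x)=\sum_jS(j)\min(1,j/x)$. For $x\ge1$ we have $\rho(x)\asymp x^{-\beta}$, except that $\rho(x)\asymp x^{-1}\log(ex)$ when $S(j)\sim cj^{-2}$. In all cases $A(n)\asymp n\rho(n)$. For $x\ge1$ define

$$H(x)=\begin{cases}x^{-1/2}/\rho(x),&\beta>1/2,\\ \log(ex),&\beta=1/2,\\ (\log(ex))^{1/2},&\beta<1/2.\end{cases}$$

Then $H(x)\lesssim H(x')$ whenever $x\lesssim x'$. Direct summation in each case gives $\sum_{j>x}S(j)H(j)\lesssim\rho(x)H(x)$. Consequently

$$\sum_jS(j)\min(1,j/x)H(x+j)\lesssim\rho(x)H(x).\tag{3.2}$$

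We shall also use Theorem B of Doney (1997). It states that if an aperiodic distribution $(p_j)$ on the positive integers has a tail $\bar F$ which is regularly varying with index $-\beta\in(-1,0)$, and $jp_j/\bar F(j)$ is bounded, then its renewal sequence is asymptotic to $\sin(\pi\beta)/(\pi k\bar F(k))$. Take $p_j=S(j)/ET$. Every $u_k$ is positive, so

$$u_k\asymp(k+1)^{\beta-1},\qquad k\ge0,\quad\text{when }\beta<1.\tag{3.3}$$

According to (2.3), we need a small nonnegative $h$ for which $B'h$ nearly cancels the noise. Formula (2.6) gives an approximate solution that takes both signs. We raise it by a constant on each of a family of intervals and join the pieces.

**PROPOSITION 3.1.** *Let $(e_i)_{i\in\mathbb Z}$ have bounded second moments. Suppose that for every $l\in\{1,\dots,n\}$, the sequence (2.6) with $\lambda=\rho(l)$ satisfies*

$$E\max_{i\in I}X_i^2\le\sigma^2H(l)^2\tag{3.4}$$

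*on every interval $I$ of at most $4l$ integers. Then for each $L\in\{1,\dots,n\}$ there is a random vector $h\ge0$ such that $Eh_i\lesssim\sigma H(L)$ for all $i$ and*

$$E\sum_{i=1}^n(e+B'h)_i^2\lesssim\sigma^2\Big[n\omega(L)+\sum_{l\le L}\omega(l)\Big],\qquad\omega=\rho^2H^2.$$

**PROOF.** Let $\ell(i)=\min(i,n+1-i,L)$ for $1\le i\le n$. Put $t_1=1$ and $t_{k+1}=t_k+\lceil\ell(t_k)/2\rceil$ until some $t_r$ equals $n$; the steps cannot pass over $n$. Set $t_0=0$, $t_{r+1}=n+1$ and $L_k=\ell(t_k)$.

For $1\le k\le r$, let $\chi_k$ be the piecewise linear function which is one at $t_k$ and zero outside $(t_{k-1},t_{k+1})$. The $\chi_k$ sum to the indicator of $\{1,\dots,n\}$, and at most two of them are nonzero at any integer. Since $\ell$ is 1-Lipschitz, $L_k/3\le\ell\le2L_k$ on $[t_k,t_{k+1}]$ for $k<r$. Thus the support of $\chi_k$ has at most $4L_k$ points, $\ell\asymp L_k$ on it, and $\chi_k$ has Lipschitz constant $\lesssim1/L_k$.

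Let $X^k$ be the sequence (2.6) with $\lambda=\rho(L_k)$, and define

$$Y_i^k=\max_{t:\chi_k(t)>0}|X_t^k|-X_i^k,\qquad h_i=\sum_k\chi_k(i)Y_i^k.$$

Then $h\ge0$. By (3.4), $E(Y_i^k)^2\le4\sigma^2H(L_k)^2$ for every $i\in\mathbb Z$, which gives the bound on $Eh_i$. Since $DY^k=\rho(L_k)X^k-e$, (2.5) yields

$$(e+B'h)_i=\sum_k\chi_k(i)\big[\rho(L_k)X_i^k-\tau(i)Y_i^k\big]+\sum_jS(j)\sum_k\big[\chi_k(i)-\chi_k(i+j)\big]Y^k_{i+j}.\tag{3.5}$$

Write $l=\ell(i)$. As $\tau(i)\le\rho(l)$, the first sum has $L^2$ norm $\lesssim\sigma\rho(l)H(l)$.

In the second sum, at most four values of $k$ contribute for each $j$. For these, $L_k\asymp\ell(i)$ or $L_k\asymp\ell(i+j)$. Hence $L_k\lesssim l+j$, and $L_k\gtrsim l$ if $j\le l/2$. The inner sum therefore has $L^2$ norm $\lesssim\sigma\min(1,j/l)H(l+j)$.

Minkowski's inequality and (3.2) now give $E(e+B'h)_i^2\lesssim\sigma^2\omega(\ell(i))$. Sum over $i$. □

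**THEOREM 3.1.** *Under (3.1),*

$$\delta_n\lesssim\begin{cases}\log n,&\beta>1/2,\\(\log n)^3,&\beta=1/2,\\n^{1-2\beta}\log n,&\beta<1/2,\end{cases}\qquad R_n^*\lesssim\begin{cases}n^{1/(2\beta+1)},&\beta>1/2,\\n^{1/2}\log n,&\beta=1/2,\\n^{1-\beta}(\log n)^{1/2},&\beta<1/2.\end{cases}$$

**PROOF.** By Inequality A.2, (3.4) holds for $e=\varepsilon$ with $\sigma\lesssim1$. Thus (2.3) gives, for every $\mu\in\mathcal C$ and every $L\le n$,

$$E\|\mu^*-\mu\|^2\lesssim n\omega(L)+\sum_{l\le L}\omega(l)+H(L)\sum_m(B\mu)_m.$$

In the three cases, $\omega(l)$ has the order $l^{-1}$, $l^{-1}\log^2(el)$ and $l^{-2\beta}\log(el)$ respectively. The last sum is zero for constant $\mu$, and by (2.1) it is $\lesssim n\rho(n)$ on $\Theta$. The choice $L=n$ proves all the assertions except that on $R_n^*$ for $\beta>1/2$. For that one take

$$L=\lceil n^{2\beta/(2\beta+1)}\rceil,\qquad\text{so that}\qquad\rho(n)\asymp L^{-1/2}\rho(L).\tag{3.6}$$

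The bound becomes $n/L+\log n$. □

When $\beta<1/2$ a better estimator is available. Let $q=\lceil\log n\rceil$. Partition $\mathbb Z$ into intervals of lengths between $q$ and $2q$, in such a way that $\{1,\dots,n\}$ is a union of some of them. Let $Q$ replace a sequence by its average on each interval.

**THEOREM 3.2.** *If (3.1) holds with $\beta<1/2$, then*

$$\sup_{\mu\in\Theta}E\|\Pi Qg-\mu\|^2\lesssim n^{1-\beta}(\log n)^\beta.$$

**PROOF.** Let $\mu\in\Theta$, and let $\mu^2$ be its coordinatewise square. By (2.1),

$$\sum_{i<m}S(m-i)(\mu_m-\mu_i)^2=2\langle\mu,B\mu\rangle-\sum_m(B\mu^2)_m\le3A(n).$$

An interval $I$ of the partition contributes $|I|^{-1}\sum_{i<m;\ i,m\in I}(\mu_m-\mu_i)^2$ to $\|Q\mu-\mu\|^2$. Hence

$$\|Q\mu-\mu\|^2\le\frac{3A(n)}{qS(2q)}\lesssim n^{1-\beta}q^\beta.$$

Now take $e=Q\varepsilon$ in (2.6), and set $u_k=0$ for $k<0$. Since $0\le u^\lambda\le u$, (3.3) gives

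$$EX_i^2\le\sum_I\frac1{|I|}\Big(\sum_{m\in I}u_{m-i}\Big)^2\lesssim q^{2\beta-1}\sum_{r\ge1}r^{2\beta-2}\lesssim q^{2\beta-1}.$$

The $X_i$ are centered normal variables, so (3.4) holds with $\sigma\asymp q^{\beta-1/2}$. Apply Proposition 3.1 with $L=n$, and (2.3) with $y=Qg$. The risk is at most a constant times

$$n^{1-\beta}q^\beta+n^{1-2\beta}\log n+q^{\beta-1/2}(\log n)^{1/2}n^{1-\beta}\asymp n^{1-\beta}(\log n)^\beta.\qquad□$$

## 4. Lower bounds

For $\beta\le1/2$ the lower bounds are built from the response of the population to a single improvement. Let $J$ consist of the last $n'=\lfloor c_1n\rfloor$ indices, where $c_1\in(0,1/2)$ is a small constant. Let $G$ be the inverse of the $J\times J$ submatrix of $B$, and extend vectors on $J$ by zero. Since $B$ is lower triangular, $BGx=x$. Thus $Gx\in\mathcal C$ whenever $x\ge0$. The matrix $G$ is lower triangular, and Inequality A.3 and (3.3) give

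$$G_{mi}\asymp(m-i+1)^{\beta-1},\qquad i\le m,\quad i,m\in J.\tag{4.1}$$

**THEOREM 4.1.** *Under (3.1), the bounds on $\delta_n$ in Theorem 3.1 give its exact order.*

**PROOF.** The cone $\mathcal C$ contains the isotonic cone, and the length of a projection increases with the cone. Hence $\delta_n\ge\sum_{k\le n}1/k$, which settles $\beta>1/2$.

Let $\beta\le1/2$. For $1\le t\le n'$, let $f_t$ be the column of $G$ with index $n+1-t$, and put $K(s,t)=\langle f_s,f_t\rangle$. By (4.1),

$$K(s,t)\asymp\sum_{p=1}^sp^{\beta-1}(p+t-s)^{\beta-1},\qquad s\le t.$$

We use the exponential weights of Gaussian multiplicative chaos (Kahane (1985)). For $a_t\ge0$ and $\gamma>0$, let

$$v=\sum_ta_t\exp\{\gamma\langle\varepsilon,f_t\rangle-\tfrac12\gamma^2K(t,t)\}f_t\in\mathcal C.$$

Then

$$E\langle\varepsilon,v\rangle=\gamma\sum_ta_tK(t,t),\qquad E\|v\|^2=\sum_{s,t}a_sa_tK(s,t)e^{\gamma^2K(s,t)}.$$

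If $\beta<1/2$, then $K(t,t)\asymp1$ and $K(s,t)\le C(1+|t-s|)^{2\beta-1}$. Take $a_t=1$ and $\gamma^2=(\beta/C)\log n$. The pairs with $|t-s|\le n^\beta$ contribute $\lesssim n^{1+\beta}n^\beta$ to $E\|v\|^2$. For the other pairs the exponential is bounded, and they also contribute $\lesssim n^{1+2\beta}$. Since $E\langle\varepsilon,v\rangle\asymp n(\log n)^{1/2}$, (2.4) gives $\delta_n\gtrsim n^{1-2\beta}\log n$.

If $\beta=1/2$, then $K(t,t)\asymp\log(et)$. Moreover $K(s,t)\le C(s/t)^{1/2}$ for $s\le t/2$, and $K(s,t)\le C\log(et/(1+t-s))$ for $t/2<s\le t$. Take $a_t=1/t$ and $\gamma^2=1/(2C)$. Then

$$\sum_{s\le t}a_sK(s,t)e^{\gamma^2K(s,t)}\lesssim\sum_{s\le t/2}(st)^{-1/2}+\frac1t\sum_{p\le t}\Big(\frac tp\Big)^{1/2}\log\frac{et}p\lesssim1.$$

Thus $E\|v\|^2\lesssim\log n$, while $E\langle\varepsilon,v\rangle\asymp(\log n)^2$. By (2.4), $\delta_n\gtrsim(\log n)^3$. □

The next two theorems share a construction for $\beta\le1/2$. Let $q$ be a positive integer, at most a fixed power of $\log n$, and put

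$$N=\lfloor(n/q)^{1-\beta}\rfloor,\qquad d=q\lfloor n'/(Nq)\rfloor\asymp n^\beta q^{1-\beta}.$$

Choose $N$ consecutive intervals of length $d$ in $J$, and call them *cells*. A *block* is an interval of length $q$ within a cell. For a block $I$ beginning at $z$, let $\varphi^I=q^{-\beta}G1_I$. This vector vanishes before $z$, and by (4.1),

$$\varphi^I_{z+p-1}\asymp\min\{(p/q)^\beta,(q/p)^{1-\beta}\},\qquad1\le p\le n+1-z.\tag{4.2}$$

If one block $I_k$ is chosen in each cell, every coordinate of $\sum_k\varphi^{I_k}$ is at most a constant times

$$1+\sum_{k\le N}(q/kd)^{1-\beta}\lesssim1+(q/d)^{1-\beta}N^\beta\lesssim1.$$

Hence there is a constant $a_0>0$ such that

$$a\sum_{k=1}^N\varphi^{I_k}\in\Theta,\qquad0\le a\le a_0.\tag{4.3}$$

**THEOREM 4.2.** *Under (3.1),*

$$R_n\asymp\begin{cases}n^{1/(2\beta+1)},&\beta>1/2,\\n^{1/2}\log n,&\beta=1/2,\\n^{1-\beta}(\log n)^\beta,&\beta<1/2.\end{cases}$$

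**PROOF.** The upper bounds follow from Theorems 3.1 and 3.2.

Let $\beta>1/2$ and take $L$ from (3.6). Choose $\asymp n/L$ triangular functions $b_k$ of height one and half-width $L$, with disjoint supports in $(n/2,n]$. Put

$$\mu_i=\frac i{2n}+aL^{-1/2}\sum_k\xi_kb_k(i),\qquad\xi_k\in\{0,1\}.$$

For $m\le n/2$ clearly $(B\mu)_m\ge0$. For $m>n/2$,

$$(B\mu)_m\ge A(m-1)/(2n)-aL^{-1/2}\rho(L).$$

By (3.6), all these vectors lie in $\Theta$ if $a$ is a small positive constant. Under the uniform prior on $\xi$ we have $\asymp n/L$ independent two-point problems, each with separation $\asymp1$. Thus $R_n\gtrsim n/L$.

Let $\beta\le1/2$. Take $q=1$ if $\beta=1/2$, and $q=\lceil\log n\rceil$ otherwise. Put $s=\lceil n^{\beta/2}\rceil$. By (4.2), for a block beginning at $z\le n+1-s$,

$$\|\varphi^I\|^2\asymp\sum_{m=z}^{z+s-1}(\varphi_m^I)^2\asymp\log n.\tag{4.4}$$

In each cell mark $r=\lfloor d/s\rfloor\gtrsim n^{\beta/2}$ disjoint intervals of length $s$. Independently for each cell, choose one of them uniformly and let $I_k$ be its initial block. Then (4.3) defines a prior on $\Theta$.

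Fix $k$ and condition on all the other blocks. By (4.4), the $r$ remaining distributions of $g$ have pairwise Kullback–Leibler divergences at most $Ca^2\log n$. Their means, restricted to cell $k$, have pairwise squared distances $\gtrsim a^2\log n$, because the vector $\varphi^I$ of the later block vanishes on the marked interval of the earlier one.

By Fano's inequality, any rule for identifying $I_k$ errs with probability at least $1-(Ca^2\log n+\log2)/\log r$. This exceeds $1/2$ if $a$ is a small constant. Every estimator therefore has Bayes risk $\gtrsim\log n$ on cell $k$. Summing over the cells gives $R_n\gtrsim N\log n$, as asserted. □

Since $R_n\le R_n^*$, the order of $R_n^*$ is now known for $\beta\ge1/2$. The next theorem completes Table 1.1.

**THEOREM 4.3.** *If (3.1) holds with $\beta<1/2$, then $R_n^*\asymp n^{1-\beta}(\log n)^{1/2}$. In particular, $R_n^*/R_n\asymp(\log n)^{1/2-\beta}\to\infty$.*

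**PROOF.** Only the lower bound on $R_n^*$ remains. Take $q=\lceil(\log n)^{1/(2\beta)}\rceil$, so that

$$q^\beta\asymp(\log n)^{1/2},\qquad\Lambda\equiv Nq\asymp n^{1-\beta}(\log n)^{1/2}.$$

Let $F$ be the union of the initial blocks of the cells. Put $x=q^{-\beta}1_F$, and let the true mean be $\mu=a_0Gx\in\Theta$. Write $\Delta=\mu^*-\mu$. We shall prove that

$$E\langle\varepsilon,\Delta\rangle\gtrsim\Lambda,\tag{4.5}$$

and find a random $h\ge0$, vanishing on $F$, with

$$E\|\varepsilon+B'h\|^2\lesssim\Lambda.\tag{4.6}$$

As $B\mu=a_0x$ vanishes off $F$, we have $\langle h,B\mu\rangle=0$. Then (2.2) and the Cauchy–Schwarz inequality give $E\|\Delta\|^2\gtrsim\Lambda$.

To prove (4.5), divide each cell into $q$ intervals of length $d/q\asymp(n/q)^\beta$. In each interval choose the index at which $G'\varepsilon$ is largest. Let $\tilde F$ be the set of chosen indices, and put $\tilde x=q^{-\beta}1_{\tilde F}$. By triangularity and (4.1), distinct columns of $G$ are at distance $\gtrsim1$. Sudakov's inequality (Ledoux and Talagrand (1991), Chapter 3) shows that each of the $Nq$ maxima has expectation $\gtrsim(\log n)^{1/2}$. Hence

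$$E\langle\varepsilon,G(\tilde x-x)\rangle\gtrsim Nq^{1-\beta}(\log n)^{1/2}\asymp\Lambda.$$

The vector $\tilde x-x$ sums to zero on each cell, so Inequality A.4 gives $\|G(\tilde x-x)\|^2\lesssim\Lambda$.

For $0<t\le a_0$, the vector $v=\mu+tG(\tilde x-x)$ belongs to $\mathcal C$. From $\|g-\mu^*\|\le\|g-v\|$ we obtain

$$\langle\varepsilon,\Delta\rangle\ge\langle\varepsilon,v-\mu\rangle-\tfrac12\|v-\mu\|^2.$$

Taking expectations, with $t$ a small constant, proves (4.5).

To prove (4.6), note that $u$ is square summable by (3.3). Thus $X_i=\sum_ku_k\varepsilon_{i+k}$ is a stationary normal sequence with $DX=\varepsilon$. Let $Y_i=\max_{1\le m\le n}|X_m|-X_i$, so that $EY_i^2\lesssim\log n$ for all $i\in\mathbb Z$. Let $\chi$ be the indicator of $\{1,\dots,n\}\setminus F$, and put $h_i=\chi_iY_i$. As in (3.5),

$$(\varepsilon+B'h)_i=\varepsilon_i1_F(i)-\tau(i)\chi_iY_i+\sum_jS(j)(\chi_i-\chi_{i+j})Y_{i+j}.$$

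Put $\kappa_i=\sum_jS(j)|\chi_i-\chi_{i+j}|$. Since $\tau(i)\lesssim i^{-\beta}$, it follows that

$$E\|\varepsilon+B'h\|^2\lesssim Nq+\Big(n^{1-2\beta}+\sum_{i=1}^n\kappa_i^2\Big)\log n.$$

If $i$ is the $p$th point from the right end of a block of $F$, then $\kappa_i\le\tau(p)$. These points contribute $\lesssim Nq^{1-2\beta}$ to $\sum\kappa_i^2$.

If $i\notin F$, then $\kappa_i=\tau(n+1-i)+\sum_{j:\,i+j\in F}S(j)$. When the last sum is nonempty, let $p$ be its smallest index; the sum is then at most $\tau(p)$. For $i$ between two blocks we have $p\le d$, and the sum is also $\lesssim q\sum_{k\ge0}(p+kd)^{-1-\beta}\lesssim qp^{-1-\beta}$. Now

$$\sum_{p\ge1}\min(p^{-\beta},qp^{-1-\beta})^2\lesssim q^{1-2\beta}.$$

Altogether $\sum\kappa_i^2\lesssim n^{1-2\beta}+Nq^{1-2\beta}$. Since $\log n\asymp q^{2\beta}$, (4.6) follows. □

## 5. Discussion

The threshold $\beta=1/2$ has a genealogical meaning. Let each newborn choose a parent at random among the living. Far from the first generation, the successive age differences along a line of descent have the distribution $S(j)/ET$. Two independent lines started in the same cohort are then expected to share $(ET)^2\sum_ku_k^2$ cohorts. For $0<\beta<1$, (3.3) shows that this number is finite exactly when $\beta<1/2$, which is exactly when least squares misses the minimax order.

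The genealogical transition itself is due to Hammond and Sheffield (2013) and Blath et al. (2013). A transition at the order $1/2$ also appears in the work of Burman, Ding and Shumway (2026), who estimate a random trend by penalizing its fractional differences, with no inequality restriction.

Throughout, the lifetime distribution is known. For Poisson observations we have proved only Theorem 2.1, in which $\mu^*$ is the least squares estimator and not the maximum likelihood estimator. When $S(j)\sim c/j$, that theorem shows that the three risks are $o(n)$, but their orders are not determined here.

## 6. An example

Suppose that each individual has a fixed probability of surviving from one generation to the next, and that this probability has a beta distribution with parameters $1$ and $\alpha$ across a cohort. Then

$$S(j)=\frac{\Gamma(1+\alpha)\Gamma(j)}{\Gamma(j+\alpha)}\sim\Gamma(1+\alpha)j^{-\alpha}.$$

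The constraints tend to the starshaped ones as $\alpha\to0$ and to the isotonic ones as $\alpha\to\infty$.

For normal observations, the properties of isotonic regression appear one at a time along this path. Uniform consistency holds exactly for $\alpha\ge1$, including the case $\alpha=1$ of infinite mean lifetime. Among the values $\alpha>1$, least squares has the minimax order exactly for $\alpha\ge3/2$. Its risk at a constant is of order $\log n$ exactly for $\alpha>3/2$. The isotonic order $n^{1/3}$ of the maximum risk is reached exactly for $\alpha\ge2$.

## APPENDIX

We prove the four inequalities used in Sections 3 and 4. Assume (3.1), and put $\psi(\theta)=\sum_jS(j)(1-e^{\mathrm ij\theta})$.

**Inequality A.1.** For $0<|\theta|\le\pi$, $|\psi(\theta)|\gtrsim\rho(1/|\theta|)$.

**PROOF.** Since $\operatorname{Re}\psi(\theta)\ge1-\cos\theta$, only small $\theta>0$ need be considered. If $\beta<1$, then

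$$\operatorname{Re}\psi(\theta)\gtrsim\theta^2\sum_{j\le1/\theta}j^2S(j)\asymp\theta^\beta.$$

If $\beta=1$, then

$$|\operatorname{Im}\psi(\theta)|\ge\frac{2\theta}\pi\sum_{j\le1/\theta}jS(j)-\sum_{j>1/\theta}S(j).$$

In both cases allowed by (3.1), the first term has the order $\rho(1/\theta)$ and the second is of smaller order. □

**Inequality A.2.** For $e=\varepsilon$, (3.4) holds with $\sigma\lesssim1$.

**PROOF.** The sequence $X$ is stationary and normal, with spectral density $(2\pi)^{-1}|\rho(l)+\psi|^{-2}$. Since $\operatorname{Re}\psi\ge0$, Inequality A.1 bounds this density by a constant times

$$[\rho(l)^2+\rho(1/|\theta|)^2]^{-1}.$$

Integration gives $EX_i^2\lesssim1$ for $\beta<1/2$, and $EX_i^2\lesssim\log(el)$ for $\beta=1/2$. The expected maximum of the squares of at most $4l$ centered normal variables is at most a constant times $\log(el)$ times their largest variance. This settles these two cases.

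For $\beta>1/2$, fix $\gamma\in(1/2,\beta)$. Then $\rho(1/\theta)\gtrsim\rho(l)(l\theta)^\gamma$ for $1/l\le\theta\le\pi$, so the density is $\lesssim\rho(l)^{-2}(1+|l\theta|^{2\gamma})^{-1}$. Hence

$$EX_i^2\lesssim H(l)^2,\qquad E(X_i-X_{i+k})^2\lesssim H(l)^2(k/l)^{2\gamma-1}.$$

In the metric of the process $X/H(l)$, the interval $I$ has bounded diameter and is covered by $\lesssim\eta^{-2/(2\gamma-1)}$ balls of radius $\eta\le1$. Dudley's entropy bound and Gaussian concentration (Ledoux and Talagrand (1991), Chapters 11 and 3) give (3.4). □

**Inequality A.3.** Let $\beta\le1/2$, and let $U$ be the lower triangular $J\times J$ matrix with entries $u_{m-i}$. If $c_1$ is small enough, then $U\le G\le2U$ entrywise, and $\|Gx\|\le2\|Ux\|$ for all $x$.

**PROOF.** The $J\times J$ submatrix of $B$ is $U^{-1}-V$, where $V$ is diagonal with entries $\tau(m)\lesssim n^{-\beta}$. By (3.3),

$$\sum_{k<n'}u_k\lesssim(n')^\beta,\qquad(u*u)_k\lesssim(k+1)^\beta u_k.$$

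For small $c_1$, it follows that $UV$ has operator norm at most $1/2$ and that $0\le UVU\le U/2$ entrywise. Both assertions now follow from $G=\sum_{r\ge0}(UV)^rU$. □

**Inequality A.4.** Let $\beta<1/2$, and let $y=\sum_{k=1}^Ny^k$, where the $y^k$ are supported in disjoint intervals of $J$. Suppose that each $y^k$ sums to zero and has at most $2q$ nonzero entries, all of absolute value at most $q^{-\beta}$. Then $\|Gy\|^2\lesssim Nq$.

**PROOF.** The square summable sequence $u$ has Fourier transform $1/\psi$. By Inequalities A.3 and A.1,

$$\|Gy\|^2\le4\|u*y\|^2\lesssim\int_{-\pi}^\pi|\hat y(\theta)|^2|\theta|^{-2\beta}\,d\theta.$$

Let $w_r$ be the uniform distribution on $\{0,\dots,r-1\}$. Since $|\hat w_r(\theta)|\ge2/\pi$ for $r|\theta|\le\pi$, the integral is at most a constant times

$$\sum_{r=1,2,4,\dots}r^{2\beta}\|w_r*y\|^2.$$

The sum of $y^k$ over a window vanishes unless an end of the window cuts the interval supporting $y^k$. So at most two of the sequences $w_r*y^k$ are nonzero at any point. By Young's inequality,

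$$\|w_r*y\|^2\le2\sum_k\min\big(\|y^k\|^2,\ \|y^k\|_1^2/r\big)\lesssim Nq^{1-2\beta}\min(1,q/r).$$

As $0<2\beta<1$, summation over $r$ gives the bound $Nq$. □

## REFERENCES

[1] AMELUNXEN, D., LOTZ, M., MCCOY, M. B. and TROPP, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* **3** 224–294.

[2] BELLEC, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* **46** 745–780.

[3] BLATH, J., GONZÁLEZ CASANOVA, A., KURT, N. and SPANÒ, D. (2013). The ancestral process of long-range seed bank models. *J. Appl. Probab.* **50** 741–759.

[4] BURMAN, P., DING, X. and SHUMWAY, R. H. (2026). Phase transitions and approximations of mean squared error for state-space models with fractional differencing. arXiv:2609.06727.

[5] CHATTERJEE, SOURAV (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42** 2340–2381.

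[6] CHATTERJEE, SABYASACHI, GUNTUBOYINA, A. and SEN, B. (2015). On risk bounds in isotonic and other shape restricted regression problems. *Ann. Statist.* **43** 1774–1800.

[7] DONEY, R. A. (1997). One-sided local large deviation and renewal theorems in the case of infinite mean. *Probab. Theory Related Fields* **107** 451–465.

[8] DYKSTRA, R. L. and ROBERTSON, T. (1982). Order restricted statistical tests on multinomial and Poisson parameters: the starshaped restriction. *Ann. Statist.* **10** 1246–1252.

[9] FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

[10] HAMMOND, A. and SHEFFIELD, S. (2013). Power law Pólya's urn and fractional Brownian motion. *Probab. Theory Related Fields* **157** 691–719.

[11] KAHANE, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* **9** 105–150.

[12] KUR, G., GAO, F., GUNTUBOYINA, A. and SEN, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.* **52**. arXiv:2006.02044.

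[13] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[14] SHAKED, M. (1979). Estimation of starshaped sequences of Poisson and normal means. *Ann. Statist.* **7** 729–741.

[15] ZHANG, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* **30** 528–555.
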